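# Graph-Signal-to-Graph Matching from One Input–Output Pair: A Sharp Threshold under Haar Eigenvectors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graph-signal-to-graph matching with known excitations, an attacker sees inputs and outputs of an unknown filter on an anonymized copy of a reference graph. The existing attack is told the order of the filter's frequency responses, and its guarantee for dense filters on $N$ nodes uses a number of input–output pairs proportional to $N$. We ask how much of this order must be known for a single pair to suffice. We answer the question for white Gaussian excitations, filters of unrestricted degree with distinct responses, and Laplacians with simple spectrum and Haar-distributed eigenvectors. The noise level must be $o(1/N)$ times the smallest response gap. If the order is known, one pair reveals every label with high probability. If it is known up to $e^{\alpha N}$ candidates, there is an all-or-nothing transition at $\alpha^\star=(\gamma+\log 2)/2\approx0.635$, where $\gamma$ is Euler's constant. Below $\alpha^\star$, one pair reveals all but $N^{1/2+o(1)}$ labels for every filter. Above it, no attack guarantees a positive fraction of the labels for all filters, whereas two noiseless pairs reveal them all. The results are information-theoretic: the attacks search over all permutations.**

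***Index terms*—** Network de-anonymization, graph signal processing, unlabeled sensing, all-or-nothing transition.

## I. Introduction

Removing the names from network measurements does not remove their dependence on the network. An adversary who holds a labeled copy of the topology can try to restore the names from this dependence. A data publisher therefore needs to know how many measurements are enough to expose them.

### A. Related Work

De-anonymization from a released topology was studied in [1], [2], and Wu *et al.* [3] proved all-or-nothing transitions for correlated random graphs. Liu *et al.* [4] and Han *et al.* [5] considered matching from signals through sample covariances.

Our starting point is the graph-signal-to-graph matching (GS2GM) problem of Liu, Scaglione, and Peisert [6]. When the excitations are observed, their method estimates the filter matrix and aligns its eigenvectors with those of the reference. It runs in polynomial time and applies to fixed graphs satisfying a margin condition. Its sufficient sample sizes range from order $\log N$ for sparse filters to order $N$ for dense ones [6, Table I]. The order of the frequency responses is assumed known, and errors in it are examined only by simulation [6, Fig. 6].

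A related problem is shuffled linear regression. Its noiseless recovery guarantees require fewer unknown coefficients than equations [7], [8], and Lufkin *et al.* [9] found sharp noise thresholds when the number of coefficients is sublinear. With one GS2GM pair there are as many unknown responses as equations, so every permutation fits the data exactly and these results do not apply. Our method of counting permutations, by their cycles and a net of linear maps, follows [9], [10].

### B. Contributions

An order of $N$ responses and a labeling of $N$ nodes each range over $N!$ possibilities. This suggests asking whether the order, which [6] uses to pair up eigenvectors, can determine the labeling with only one observation. To our knowledge, this question has not been studied. For white Gaussian excitations and filters with distinct responses, we prove the following.

- For Haar eigenvectors and small noise, one pair and the exact order reveal all labels, including for dense filters. One pair still reveals almost all labels when the order is known up to $e^{(\alpha^\star-\epsilon)N}$ candidates (Theorem 1).
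- The constant $\alpha^\star$ is optimal. With $e^{(\alpha^\star+\epsilon)N}$ candidates, exact recovery from one pair cannot be guaranteed on any graph with simple spectrum. For Haar eigenvectors, no positive fraction of the labels can be guaranteed (Theorem 2).
- On every graph, two noiseless pairs determine the filter matrix. For Haar eigenvectors they determine all labels with no knowledge of the order (Proposition 1).

### C. Organization and Notations

Sections II and III give the model and the problem. Section IV presents the one-pair attack, Section V its optimality, and Section VI the conclusions. Proofs are in the appendices.

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $\phi$ is the standard normal density. The letters $C,c$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, and inequalities in asymptotic arguments are asserted for large $N$. The matrix $X_J$ consists of the rows of $X$ indexed by $J$. For permutation matrices, $d(P,P')=N-\mathrm{tr}(P^TP')$ counts the nodes on which they differ.

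## II. System Model

### A. Graph Signal Model

Let $L$ be the known Laplacian of a weighted reference graph on $N$ nodes. The anonymous graph has Laplacian $L^{(1)}=P^{\star T}LP^\star$, where $P^\star$ is an unknown permutation matrix. The attacker observes $M$ pairs $(x_m,z_m)$ with

$$z_m=\mathcal H(L^{(1)})x_m+\eta_m. \tag{1}$$

The excitations $x_m\sim\mathcal N(0,I_N)$ and the noise vectors $\eta_m\sim\mathcal N(0,\nu^2I_N)$ are independent of each other and of everything else. The filter $\mathcal H$ is an unknown polynomial of unrestricted degree.

Except in Proposition 1, $L$ has simple spectrum. Put $n=N-1$, and let the columns of $V\in\mathbb R^{N\times n}$ be orthonormal eigenvectors for the nonzero eigenvalues. They span $\mathbf 1^\perp$. The values of $\mathcal H$ at these eigenvalues are the responses $\lambda_1,\dots,\lambda_n$. We assume that they are distinct and set $\delta=\min_{i\ne j}|\lambda_i-\lambda_j|$. The response at frequency zero is arbitrary.

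**Definition 1** (Haar model). The matrix $V$ is a uniformly random orthonormal basis of $\mathbf 1^\perp$, independent of the eigenvalues and the responses.

**Example 1** (Gaussian weights). Let $\Pi=I_N-\mathbf 1\mathbf 1^T/N$, and let $B$ be drawn from the Gaussian orthogonal ensemble with unit off-diagonal variance. Give edge $(i,j)$ of the complete graph the weight $1+[\Pi B\Pi]_{ij}/\log N$. All weights are positive w.h.p. The Laplacian $N\Pi-\Pi B\Pi/\log N$ follows the Haar model.

### B. Partial Knowledge of the Order

For $r\in\mathbb R^n$ with distinct entries, let $\mathrm{ord}(r)$ be the permutation $\tau$ with $r_{\tau(1)}<\dots<r_{\tau(n)}$. For positive responses this is equivalent to the ordering by magnitude in [6]. The attacker holds a fixed list $\mathcal O$ of permutations that contains $\mathrm{ord}(\lambda)$. We call the filters with this property *admissible*. The assumption of [6] corresponds to $|\mathcal O|=1$.

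**Example 2** (Local uncertainty). Suppose the order is known except within consecutive blocks of $a$ responses. Then $N^{-1}\log|\mathcal O|\to a^{-1}\log a!$. The case $a=2$ corresponds to the swaps of neighboring responses simulated in [6].

## III. Problem Statement

We say that $M$ pairs *suffice* if some estimator $\widehat P$, given $L$, $\mathcal O$, and the pairs, achieves $d(\widehat P,P^\star)=o(N)$ w.h.p., uniformly over $P^\star$ and admissible filters.

**Problem 1.** For which lists $\mathcal O$ does one pair suffice?

The answer depends on the constant

$$\alpha^\star=-\mathbb E\log|g|=\frac{\gamma+\log2}{2}=0.6351\ldots,\qquad g\sim\mathcal N(0,1). \tag{2}$$

## IV. One-Pair Attack

### A. Overview

Write $(x,z)$ for the single pair. A candidate matching $P$ gives Fourier coefficients and implied responses

$$y=V^TPx,\qquad y'=V^TPz,\qquad r_j=y_j'/y_j. \tag{3}$$

Heuristically, a false candidate produces a prescribed order of $r$ with probability $1/n!$. Since there are $N!$ candidates, checking the order alone leaves no margin.

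A second check supplies the margin. Under a false matching, extreme ratios tend to come from small denominators. Under the true matching, the responses are unrelated to the excitation. Thus $y$, listed in the order of $r$, should still resemble white noise.

**Definition 2** (Flat sequence). A vector $u\in\mathbb R^n$ is *flat* if

$$\max_{i\le n}\Big|\sum_{j\le i}(u_j^2-1)\Big|\le n^{2/3},\qquad \sum_{j\le n}\log|u_j|\le-\alpha^\star n+n^{2/3},\qquad \min_j|u_j|\ge n^{-2}. \tag{4}$$

The attack *accepts* $P$ if the ratios in (3) are defined and distinct and both of the following hold.

- **Order check:** $\tau=\mathrm{ord}(r)$ belongs to $\mathcal O$.
- **Flatness check:** the sequence $(\sqrt n\,y_{\tau(j)}/\|y\|)_{j\in[n]}$ is flat.

It outputs any accepted permutation. The next lemma measures the effect of flatness.

**Lemma 1.** Let $g_1,\dots,g_n$ be independent standard normal variables. Uniformly over flat $u$ and sets $J\subset[n]$ with $|J|=n-5$,

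$$\Pr\big((g_j/u_j)_{j\in J}\text{ is increasing}\big)\le \frac{e^{-\alpha^\star n+o(n)}}{n!}.$$

*Proof.* See Appendix A. □

### B. Success Probability Analysis

**Theorem 1.** Consider the Haar model with $M=1$, and fix $\epsilon>0$. Take any sequence of lists, admissible filters, and permutations $P^\star$, with $\nu=o(\delta/N)$. Then w.h.p. $P^\star$ is accepted and the following hold.

i. If $|\mathcal O|=1$, no other permutation is accepted.

ii. If $\log|\mathcal O|\le(\alpha^\star-\epsilon)N$, every accepted $P$ has $d(P,P^\star)\le\sqrt N\log^8N$.

iii. If $\log|\mathcal O|\le N$, every accepted $P$ has $d(P,P^\star)\le\sqrt N\log^8N$ or $d(P,P^\star)\ge(1-\epsilon)N$.

*Proof.* See Appendix B. □

No sparsity, smoothness, or bound on the dynamic range of the filter is needed. Without noise, the theorem is uniform over all admissible filters, however small their gaps. The noise condition resembles [6, Eq. (29)], which requires $\nu=O(\delta/N)$ with the gap taken over the responses used there. Part iii is used in the converse.

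## V. Optimality of the Threshold

### A. Impossibility above the Threshold

**Theorem 2.** Let $M=1$, $\nu\ge0$, $0<\epsilon<1/3$, and $\log|\mathcal O|\ge(\alpha^\star+\epsilon)N$. Let $P^\star$ be uniform. There is a distribution on admissible filters under which every estimator, possibly randomized, satisfies the following.

i. For every reference graph with simple spectrum, $d(\widehat P,P^\star)\ge\epsilon N/(2\log N)$ w.h.p.

ii. In the Haar model, the expected number of correctly labeled nodes is $o(N)$.

*Proof.* See Appendix C. □

In the Haar model, the threshold therefore depends only on the size of the list. It lies at $|\mathcal O|=(2e^\gamma)^{N/2}\approx1.887^N$.

### B. Matching with Two Pairs

Two snapshots can resolve unknown diagonal gains in blind calibration [11]. The following is an elementary analogue for GS2GM. We say that a permutation $P$ and a polynomial $h$ *fit* the data if $z_m=h(P^TLP)x_m$ for all $m$.

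**Proposition 1.** Let $M=2$ and $\nu=0$. For any graph and any filter, almost surely every fitting $(P,h)$ satisfies $h(P^TLP)=\mathcal H(L^{(1)})$. In the Haar model with distinct responses and $N\ge4$, it also satisfies $P=P^\star$.

*Proof.* See Appendix D. □

Table I applies these results to Example 2.

| Knowledge of the order | $\lim N^{-1}\log\lvert\mathcal O\rvert$ | Fewest pairs that suffice |
|---|---|---|
| Exact | 0 | 1 |
| Up to blocks of two | 0.347 | 1 |
| Up to blocks of three | 0.597 | 1 |
| Up to blocks of four | 0.795 | 2 |
| None | $\infty$ | 2 |

TABLE I: Sample complexity in the noiseless Haar model.

## VI. Conclusions

In the Haar model with small noise, a single input–output pair exposes almost all labels when the attacker's uncertainty about the response order is below $(\gamma+\log2)/2$ nats per node. Above this value, one pair guarantees no positive fraction of the labels, while two noiseless pairs expose them all. We have not proved the one-pair guarantee for Erdős–Rényi graphs, and we do not know whether it can be achieved in polynomial time.

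## Appendix A: Proof of Lemma 1

By (4), each $u_j^2\le1+2n^{2/3}$. Hence every initial or final segment $F$ of $J$ satisfies $\sum_Fu_j^2\ge|F|-q$, where $q=\lceil12n^{2/3}\rceil$. Let $J_0$ be $J$ without its first $q$ and last $q$ elements. Then $\sum_Fu_j^2\ge|F\cap J_0|$.

Let $(t_j)_{j\in J}$ be increasing. For $v>0$, the set $\{j:t_j^2>v\}$ is a disjoint union of an initial and a final segment. Integrating over $v$ gives $\sum_Ju_j^2t_j^2\ge\sum_{J_0}t_j^2$. Consequently,

$$\sum_Ju_j^2t_j^2\ge\Big(1-\frac1n\Big)\sum_{J_0}t_j^2+\frac1n\sum_{J\setminus J_0}u_j^2t_j^2.$$

The ratios $t_j=g_j/u_j$ have joint density $\prod_J|u_j|\phi(u_jt_j)$. Insert the last inequality, and then keep the ordering constraint only on $J_0$. Each of the other $2q$ variables contributes a factor $\sqrt n$. The remaining integrand is symmetric, so the probability is at most

$$n^{q}\,(1-1/n)^{-n/2}\,\frac{\prod_{J_0}|u_j|}{|J_0|!}.$$

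By (4), $\prod_{J_0}|u_j|\le e^{-\alpha^\star n+n^{2/3}}n^{2(2q+5)}$. Also $|J_0|!\ge n!/n^{2q+5}$. Since $q\log n=o(n)$, the lemma follows. □

## Appendix B: Proof of Theorem 1

Assume without loss of generality that $P^\star=I$. Put $\ell=\log N$. For a permutation $P$, let $k$ be its number of moved nodes and $\kappa$ its number of cycles, including fixed points.

### 1) Acceptance of the true matching

Let $(\hat x,\hat z)=V^T(x,z)$. Then $\hat z_j=\lambda_j\hat x_j+\nu\zeta_j$, where $\hat x$ and $\zeta$ are independent standard normal vectors, independent of $V$. Each $\zeta_j/\hat x_j$ is Cauchy. A union bound shows that

$$\max_j|\hat z_j/\hat x_j-\lambda_j|\le\delta/4 \tag{5}$$

with probability $1-O(N\nu/\delta)$. On this event the true ratios have the deterministic order $\mathrm{ord}(\lambda)$.

Listed in that order, the $\hat x_j$ are i.i.d., and $\|\hat x\|^2/n=1+O_P(n^{-1/2})$. The three conditions in (4) thus hold w.h.p., by Kolmogorov's inequality, Chebyshev's inequality, and a union bound, respectively. Hence $I$ is accepted w.h.p.

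### 2) Conditional law of a candidate

By Gram–Schmidt, write $(\hat x,\hat z)=AT$, where $A^TA=nI_2$ and $T$ is upper triangular with positive diagonal. Put $W=VA$. This matrix is independent of $(\hat x,\hat z)$ and uniform subject to $W^TW=nI_2$ and $W^T\mathbf 1=0$. Denote the rows of $A$ and $W$ by $a_j$ and $w_i$. For a candidate $P$, define

$$Y=V^TPW,\qquad Q=W^TPW/n,\qquad S=I_2-Q^TQ.$$

Let $1\ge s_1\ge s_2\ge0$ be the eigenvalues of $S^{1/2}$.

Since $V^TP(x,z)=YT$, the first column of $Y$ is $\sqrt n\,y/\|y\|$. Moreover, the ratios $Y_{j2}/Y_{j1}$ have the same order as $r$ in (3). So $Y$ determines whether $P$ is accepted. Write $\Pr'$ for probability conditional on $(\hat x,\hat z,W)$.

**Lemma 2.** There is a set $J$ of $n-5$ indices, depending only on $A$, for which the $\Pr'$-law of $Y_J$ is bounded by each of the following measures:

(a) $n^C$ times the law of independent rows $\mathcal N(a_jQ,S)$, $j\in J$;

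(b) $n^C(s_1s_2)^{-N}$ times the standard Gaussian law, provided $s_2>0$.

*Proof.* The columns of $PW-WQ$ are orthogonal to $W$ and $\mathbf 1$, and their Gram matrix is $nS$. Given $VA=W$, the map $V^T$ is a uniform isometry between the orthogonal complements of $(W,\mathbf 1)$ and $A$. Hence

$$Y=AQ+\Xi S^{1/2},\qquad \Xi=\sqrt n\,EU,$$

where the columns of $E$ form an orthonormal basis of $A^\perp$, and $U$ is a uniform $(n-2)\times2$ matrix with orthonormal columns.

By Cauchy–Binet, some two rows of $A$ have squared determinant at least $n^2/\binom n2\ge2$. Choose $J$ to omit them. Then

$$\det(E_JE_J^T)=\det(I_2-A_J^TA_J/n)\ge n^{-2}.$$

By rotation invariance, $\Xi_J$ is distributed as $\sqrt n\,(E_JE_J^T)^{1/2}Z$, where $Z$ consists of the first $n-5$ rows of $U$.

For $2\le p\le e_0-2$, the first $p$ rows of a uniform $e_0\times2$ matrix with orthonormal columns have density

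$$\pi^{-p}\frac{\Gamma(\frac{e_0}2)\Gamma(\frac{e_0-1}2)}{\Gamma(\frac{e_0-p}2)\Gamma(\frac{e_0-p-1}2)}\det(I_2-Z^TZ)^{(e_0-p-3)/2}$$

on $\{Z^TZ\prec I_2\}$ [12, Ch. 7]. For $e_0=n-2$ and $p=n-5$, the exponent is zero. By Stirling's formula, $\Xi_J$ has density at most $n^C(2\pi e)^{-n}$. Therefore $Y_J$ has density at most $n^C(2\pi e)^{-n}(s_1s_2)^{-N}$.

Both $\Xi_J$ and $Y_J$ have squared Frobenius norm at most $2n$. On that ball the standard Gaussian density is at least $(2\pi e)^{-n}$. This proves both claims. □

### 3) Counting the candidates

Call $P$ *spread* if $s_1s_2\ge\ell^3/N$.

**Lemma 3.** W.h.p. $W$ has the following properties.

(a) $\sum_{P\text{ spread}}\ell^{\kappa/2}(s_1s_2)^{-N}\le e^{o(N)}N!$.

(b) At most $\ell^{4N}$ permutations are not spread.

(c) Every $P$ has $s_1\ge\min\{N^{-0.55},\,kN^{-3/2}\ell^{-2}\}$.

(d) Every $P$ with $k\ge3$ has $s_2\ge N^{-6}$.

*Proof.* Let $G$ be a standard Gaussian $N\times2$ matrix with rows $g_i$ and mean row $\bar g$. We can realize $W$ through $G=WR+\mathbf 1\bar g$, where $R=(G^T\Pi G/n)^{1/2}$. The event

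$$\mathcal R=\Big\{\|R-I\|_2\le N^{-1/3},\ \ \max_i\max(\|g_i\|,\|w_i\|)\le\ell,\ \ \sum_i\|w_i\|^4\le9N\Big\}$$

holds w.h.p., the last condition because $\mathbb E\|g_i\|^4=8$.

*A volume bound.* We claim that, uniformly over $P$ and $\sigma_1,\sigma_2\in[N^{-2},1]$,

$$\Pr(\mathcal R,\ s_1\le\sigma_1,\ s_2\le\sigma_2)\le e^{o(N)}(\sigma_1\sigma_2)^{N-\kappa}\ell^{2\kappa}. \tag{6}$$

On this event write $S=O\,\mathrm{diag}(s_1^2,s_2^2)O^T$ with $O$ orthogonal. Set $K=R^{-1}O\,\mathrm{diag}(\sigma_1^{-1},\sigma_2^{-1})$, $Q'=R^{-1}QR$, and $f=\bar g(I-Q')$. Then

$$\|(PG-GQ'-\mathbf 1f)K\|_F^2=n(s_1^2/\sigma_1^2+s_2^2/\sigma_2^2)\le2n.$$

Round the entries of $(K,Q',f)$, which are $O(N^2)$, to multiples of $N^{-10}$. This leaves at most $N^C$ triples. After rounding, the squared norm is at most $2N$ and $|\det K|=(1+o(1))/(\sigma_1\sigma_2)$.

Fix such a triple. The rows of the residual have the form $(g_{i'}-g_iQ'-f)K$, where $i'$ follows $i$ in its cycle. Choose one root in each cycle and discard the rows in which $i'$ is a root. Given the root vectors, the remaining rows are a block-triangular affine function of the non-root vectors, with Jacobian $|\det K|^{N-\kappa}$.

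The indicator of the norm constraint is at most $e^{N-\Sigma/2}$, where $\Sigma$ is the sum of the squared norms of the remaining rows. Each root vector lies in a disc of radius $\ell$. So the possible $G$ occupy volume at most

$$e^N(2\pi/|\det K|)^{N-\kappa}(\pi\ell^2)^\kappa.$$

On $\mathcal R$ we have $\|G\|_F^2\ge2N-o(N)$, so the density of $G$ is at most $(2\pi e)^{-N}e^{o(N)}$. This proves (6).

*Parts (a) and (b).* Round $s_1,s_2$ up to points $\sigma_1,\sigma_2$ of the grid $\{e^{-i/\sqrt N}:i\ge0\}\cap[N^{-2},1]$, which has $O(\sqrt N\ell)$ elements. We use the cycle identity

$$\sum_Pa^\kappa b^{N-\kappa}=\prod_{i=0}^{N-1}(a+ib).$$

For spread $P$, we have $(s_1s_2)^{-N}\le e^{2\sqrt N}(\sigma_1\sigma_2)^{-N}$ and $\sigma_1\sigma_2\ge\ell^3/N$. By (6), the expectation on $\mathcal R$ of the sum in (a) is at most

$$e^{o(N)}\sum_P(N/\sqrt\ell)^\kappa=e^{o(N)}N!.$$

For all other $P$, we have $\sigma_1\sigma_2\le2\ell^3/N$. Their expected number on $\mathcal R$ is at most $e^{o(N)}(3\ell^3)^N$. Markov's inequality gives (a) and (b).

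*Parts (c) and (d) for $k\ge N/40$.* Here $N-\kappa\ge k/2\ge N/80$. The expected number on $\mathcal R$ of such $P$ with $s_1s_2\le N^{-1.1}$ is at most

$$e^{o(N)}(2N^{-0.1})^{N/80}(\ell^2+1)^N=o(1).$$

So w.h.p. they all have $s_1\ge N^{-0.55}$ and $s_2\ge N^{-1.1}$.

*Parts (c) and (d) for $2\le k<N/40$.* Let $\Delta=PW-W$, which is supported on the moved rows. On $\mathcal R$, the moved rows of $W$ have total squared norm at most $\sqrt{9Nk}\le n/2$. Since $PW-WQ=(I-WW^T/n)\Delta$, we obtain

$$nS\succeq\Delta^T\Delta/2. \tag{7}$$

The expected number of ordered pairs of distinct rows of $G$ within distance $\rho$ is at most $N^2\rho^2$. Apply Markov's inequality at the $O(\ell)$ dyadic values of $\rho$ in $[N^{-2},1]$. W.h.p., for every $\rho\in[N^{-2},1/4]$, at most $16N^2\rho^2\ell^2$ rows of $W$ lie within distance $\rho$ of another row. Taking $\rho^2=k/(32N^2\ell^2)$ gives $\|\Delta\|_F^2\ge k\rho^2/2$. With (7), this proves (c).

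For two distinct unordered pairs of nodes, the determinant of the two corresponding row differences of $G$ has a bounded density. Indeed, it is $\sqrt3$ or $2$ times a standard Gaussian $2\times2$ determinant, which has the Laplace law. By a union bound, w.h.p. all such determinants for $W$ have modulus at least $N^{-5}$. If $k\ge3$, then $\Delta$ contains two such rows, each of norm at most $2\ell$. Its least singular value is then at least $N^{-5}/(3\ell)$, and (7) gives (d). □

### 4) Proof of parts ii and iii

Fix $W$ as in Lemma 3.

*Spread candidates.* Acceptance with order $\tau$ forces two properties of $Y_J$ when its rows are listed according to $\tau$. Its first column is a flat sequence with five entries deleted, and its ratios increase. Under the standard Gaussian law, condition on the first column and apply Lemma 1. Lemma 2(b) then gives

$${\Pr}'(P\text{ is accepted})\le|\mathcal O|\,e^{-\alpha^\star N+o(N)}\,\frac{(s_1s_2)^{-N}}{N!}. \tag{8}$$

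Under the hypothesis of part ii, Lemma 3(a) bounds the sum of (8) over spread $P$ by $e^{-\epsilon N+o(N)}$. Under that of part iii, the sum over spread $P$ with at least $\epsilon N$ fixed points is at most $e^N\ell^{-\epsilon N/2}=o(1)$.

*Other candidates with $k>\sqrt N\ell^8$.* By Lemma 3, these have $Ns_1\ge\ell^6$ and $s_2\ge N^{-6}$. We use the independent Gaussian rows of Lemma 2(a) and bound the density of $\theta_j=\arctan(Y_{j2}/Y_{j1})$.

Fix an angle $\theta$. Let $X_\parallel$ and $X_\perp$ be the components of row $j$ along and across the direction $\theta$. The standard deviation $\varrho(\theta)$ of $X_\perp$ does not depend on $j$. With $v=\mathbb EX_\perp/\varrho(\theta)$, polar coordinates show that the density of $\theta_j$ at $\theta$ is

$$\frac{\phi(v)}{\varrho(\theta)}\,\mathbb E\big[|X_\parallel|\ \big|\ X_\perp=0\big]\le\frac{\phi(v)(\|a_j\|+|v|+1)}{\varrho(\theta)}\le\frac{1+\|a_j\|}{\varrho(\theta)}.$$

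Here we used $\|Q\|_2\le1$ and $s_1\le1$.

After a shift of the angle, $\varrho^2=s_1^2\sin^2\theta+s_2^2\cos^2\theta$. Hence $\int d\theta/\varrho\le C\log(es_1/s_2)/s_1\le C\ell/s_1$. Also $\prod_j(1+\|a_j\|)\le C^n$, since $\sum_j\|a_j\|^2=2n$. The function $\prod_J\varrho(\theta_j)^{-1}$ is symmetric, so each ordering carries a fraction $1/(n-5)!$ of its integral. Thus

$${\Pr}'(P\text{ is accepted})\le|\mathcal O|\Big(\frac{C\ell}{Ns_1}\Big)^{n-5}\le e^N(C\ell^{-5})^{n-5}.$$

There are at most $\ell^{4N}$ such candidates, so w.h.p. none is accepted. This proves parts ii and iii.

### 5) Proof of part i

By part ii, it remains to exclude $2\le k\le\sqrt N\ell^8$. We show that such a permutation is very likely to reverse some pair of consecutive ratios.

Index the frequencies so that $\lambda_1<\dots<\lambda_n$, and work on the events of Step 1, Lemma 3, and $\mathcal R$. Write $a_j=u_j(1,t_j)$. Then $u$ is flat, $t$ is an increasing affine image of the ratios in (5), and $\sum_j u_j^2t_j^2=n$. Flatness and monotonicity of $t$ imply $|t_j|\le3$ for $n/4\le j\le3n/4$.

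*Sensitive pairs.* Let $p=\lfloor n/\ell^2\rfloor$. In this middle range, take at least $\ell^2/5$ disjoint blocks of $2p$ consecutive indices. Split each block into $p$ pairs $(j,j+1)$. Call a pair *narrow* if $\lambda_{j+1}-\lambda_j$ is at most $2/p$ times the range of $\lambda$ over its block. At least half the pairs of each block are narrow. By (5), a narrow pair satisfies

$$t_{j+1}-t_j\le6\omega/p, \tag{9}$$

where $\omega$ is the range of $t$ over the block.

Narrowness does not depend on $\hat x$. We apply Chernoff's bound to the entries of $\hat x$, with a union bound over blocks and dyadic scales. W.h.p., for every block and every $b\in[N^{-2/3},1]$, at least $cpb$ narrow pairs of the block satisfy

$$b/8\le|u_j|\le b,\qquad|u_{j+1}|\ge1/2. \tag{10}$$

Furthermore, the direction $e_{ii'}$ of $w_i-w_{i'}$ is uniform on the circle and independent of $A$. So w.h.p.

$$|\det(e_{ii'};(1,t_j))|\ge N^{-4}\quad\text{for all }i\ne i'\text{ and all }j, \tag{11}$$

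where $\det(\cdot\,;\cdot)$ is the determinant of two rows. We assume both events from now on.

*Choosing a block.* Fix $P$ with $2\le k\le\sqrt N\ell^8$. From $\|PW-W\|_F\le2\ell\sqrt k$ and Lemma 3(c),

$$\|Q-I\|_2\le N^{-1/5},\qquad kN^{-3/2}\ell^{-2}\le s_1\le N^{-1/5}. \tag{12}$$

Let $\psi(t)$ be the standard deviation of $\det(\xi;(1,t)Q)$ for $\xi\sim\mathcal N(0,S)$. Let $t_*$ minimize $\psi$ on $[-3,3]$. We claim that

$$\psi(t_j)\ge\max\{N^{-7},\ s_1|t_j-t_*|/20\}\quad\text{whenever }|t_j|\le3. \tag{13}$$

For $k\ge3$, the first bound follows from Lemma 3(d). For the transposition of $i$ and $i'$, both $I-Q$ and $S$ are multiples of $e_{ii'}^Te_{ii'}$. Then $\psi(t)=s_1|\det(e_{ii'};(1,t))|$, and (11) and (12) apply.

For the second bound, write $\psi(t)=\|c_0+tc_1\|$, where the vectors $c_0,c_1$ satisfy $\|c_0\|+\|c_1\|\ge s_1/2$. If $\|c_1\|\ge s_1/20$, the bound follows from $\psi(t)^2\ge\psi(t_*)^2+\|c_1\|^2(t-t_*)^2$ on $[-3,3]$. Otherwise $\psi\ge6s_1/20$ on this interval, which also suffices. This proves (13).

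The values $t_j$ in different blocks span disjoint subintervals of $[-3,3]$. If such an interval is longer than both $N^{-7}$ and its distance to $t_*$, it contains $t_*$ or a point $t_*\pm2^iN^{-7}$ with $i\ge0$. Only $O(\ell)$ of the intervals can do so. Choose any other block. By (13), $\psi(t_j)\ge s_1\omega/20$ throughout it.

*Reversals.* Put $b=\min\{1,N^{0.9}s_1\}$. By (12), we have $b\ge N^{-2/3}$, $s_1=o(b)$, and $pb\ge kN^{0.39}$. Take a narrow pair of the chosen block that satisfies (10). For the independent Gaussian rows $Y_j$ of Lemma 2(a), let $D=\det(Y_j;Y_{j+1})$. By (9) and (10),

$$|\mathbb ED|\le6b\,|u_{j+1}|\,\omega/p.$$

Conditioning on $Y_j$ gives

$$\sqrt{\mathrm{Var}\,D}\ge|u_{j+1}|\psi(t_{j+1})\ge|u_{j+1}|s_1\omega/20.$$

Hence $|\mathbb ED|/\sqrt{\mathrm{Var}\,D}\le120N^{0.9}/p=o(1)$.

Let $\widetilde D$ be $D$ centered and scaled to unit variance. It is a polynomial of degree at most two in Gaussian variables, so hypercontractivity gives $\mathbb E\widetilde D^4\le81$ [13, Ch. 5]. Hölder's inequality then gives $\mathbb E|\widetilde D|\ge1/9$, so its positive and negative parts each have mean at least $1/18$. By Cauchy–Schwarz, $\Pr(\pm\widetilde D>1/36)\ge36^{-2}$. Thus $D$ takes each sign with probability at least $c$.

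By (10) and (12), with probability $1-o(1)$ the entries $Y_{j1}$ and $Y_{j+1,1}$ have the signs of $u_j$ and $u_{j+1}$. The difference of the two ratios is $D/(Y_{j1}Y_{j+1,1})$. The pair is therefore reversed with probability at least $c$.

These events are independent across pairs, and at most five pairs are not contained in $J$. Lemma 2(a) yields

$${\Pr}'(P\text{ is accepted})\le n^Ce^{-cpb}\le e^{-kN^{1/3}}.$$

At most $N^k$ permutations move $k$ nodes. Summing over $k$ completes the proof. □

## Appendix C: Proof of Theorem 2

Part i uses the information-density method of [14]. The attacker can simulate noise, so we may assume $\nu=0$. Passing to a sublist, assume also that $|\mathcal O|=\lceil e^{(\alpha^\star+\epsilon)N}\rceil\le e^N$.

Draw $\lambda\sim\mathcal N(0,I_n)$ conditioned on $\mathrm{ord}(\lambda)\in\mathcal O$, and set the response at frequency zero to $0$. The components of $(x,z)$ along $\mathbf 1$ are independent of $P^\star$ and of the remaining data, so we discard them.

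*Part i.* Let $\mu$ be the standard Gaussian law on $\mathbf 1^\perp\times\mathbf 1^\perp$. Given $P^\star=P$, the data have the following density with respect to $\mu$, in the notation of (3):

$$f_P=\frac{n!}{|\mathcal O|}\,\mathbb 1\{\mathrm{ord}(r)\in\mathcal O\}\prod_{j}\frac{\phi(r_j)}{|y_j|\,\phi(y_j')}.$$

At the true permutation, the logarithm of the product is

$$\sum_j\Big(-\log|y_j|+\tfrac12\lambda_j^2(y_j^2-1)\Big).$$

The $y_j$ are i.i.d. and independent of $\lambda$. The unordered values of an i.i.d. sample are independent of their order. So this sum has the same law as it would for unconditioned $\lambda$, and it equals $\alpha^\star n+o(n)$ w.h.p. Hence $f_{P^\star}\le N!\,e^{-3\epsilon N/4}$ w.h.p., uniformly over graphs.

At most $N^k$ permutations lie within distance $k$ of any estimate. Therefore

$$\Pr\big(d(\widehat P,P^\star)\le k\big)\le o(1)+e^{-3\epsilon N/4}\,\mathbb E_\mu\sum_P\mathbb 1\{d(\widehat P,P)\le k\}\le o(1)+N^ke^{-3\epsilon N/4}.$$

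Taking $k=\lfloor\epsilon N/(2\log N)\rfloor$ proves part i.

*Part ii.* We use the standard device of sampling from the posterior. Draw $P'$ from the law of $P^\star$ given $(L,x,z)$, conditionally independently of $P^\star$. Each of $P'$ and $P^\star$ has the same joint law with the data, so $P'$ is accepted w.h.p.

By Theorem 1.iii, for each fixed $\beta>0$, w.h.p. either $d(P',P^\star)\le\sqrt N\log^8N$ or $d(P',P^\star)\ge(1-\beta)N$. Part i, applied to the estimator $P'$, excludes the first alternative. With $\bar P=\mathbb E[P^\star\mid L,x,z]$, it follows that

$$\mathbb E\|\bar P\|_F^2=\mathbb E\,\mathrm{tr}(P'^TP^\star)=o(N).$$

For any estimator, Cauchy–Schwarz now gives

$$\mathbb E\,\mathrm{tr}(\widehat P^TP^\star)=\mathbb E\,\mathrm{tr}(\widehat P^T\bar P)\le\big(N\,\mathbb E\|\bar P\|_F^2\big)^{1/2}=o(N).\qquad\square$$

## Appendix D: Proof of Proposition 1

Write $H=\mathcal H(L^{(1)})$ and $L_P=P^TLP$. If $(P,h)$ fits the data, then

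$$x_1^T(L_PH-HL_P)x_2=x_1^TL_Pz_2-z_1^TL_Px_2=0,$$

because $h(L_P)$ is symmetric and commutes with $L_P$. A nonzero bilinear form almost surely does not vanish at $(x_1,x_2)$, and there are finitely many $P$. So almost surely every fitting $P$ has $L_PH=HL_P$.

Each eigenspace of $L_P$ is then invariant under $H$. The projection of $x_1$ onto it is an eigenvector of $H$, with the eigenvalue prescribed by $h$. This has probability zero unless $H$ is scalar on that eigenspace. Hence $H=h(L_P)$.

In the Haar model, take $P^\star=I$, and let $v_j$ be the columns of $V$. The vector $P^Tv_1\in\mathbf 1^\perp$ is an eigenvector of $L_P$, and hence of $H$. The responses are distinct, so $P^Tv_1=\pm v_j$ for some $j$.

For $j\ne1$ this has probability zero, since $v_j$ has no atoms given $v_1$. For $j=1$ it has probability zero unless $P=\pm I$ on $\mathbf 1^\perp$. The minus sign would make $\mathrm{tr}(P)$ negative. Therefore $P=I$. □
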